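# How Many Moment Constraints Does Misspecification-Averse Estimation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the constrained multiplier criterion of Andrews, Li, and Shang (2026), a researcher penalizes departures from a likelihood at rate $\lambda$ and trusts the first $M$ moments of a vector of sample averages. For squared error loss, two moments give the same minimax risk in the Gaussian limit experiment as all moments. We study how far this conclusion extends. For convex Lipschitz losses, misspecification costs at most $\sigma^2/(2\lambda)$, where $\sigma$ is the loss-scaled standard deviation of the maximum likelihood estimator. To come within a fixed fraction of this amount of the $M=\infty$ risk, uniformly over models, losses, and dimensions, order $\sigma^2/\lambda^2$ moments are necessary and sufficient as $\sigma/\lambda\to\infty$. In high-dimensional examples with far fewer moments, the constraints are almost worthless and the ranking of maximum likelihood and GMM is the reverse of that for $M=\infty$. For maximum-error loss in the normal means model with trusted scores, the worst case over dimensions has a phase transition at $M=\sigma^2/(4\lambda^2)$. We also prove a dimension-free transport-entropy inequality for distributions with Gaussian moments up to order $M$.

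## 1 Introduction

A researcher who doubts a likelihood may still believe some of its implications. Andrews, Li, and Shang (2026, henceforth ALS) formalize such partial trust, building on Hansen and Sargent (2001). They evaluate an estimator by its worst-case expected loss, net of $\lambda$ times the Kullback-Leibler divergence from the model. The worst case ranges over distributions that preserve the first $M$ moments of a vector of scaled sample averages. ALS bound local asymptotic risk below by the minimax risk $V_M$ in a Gaussian limit experiment.

The researcher must choose $M$, and ALS suggest $M=\infty$ as a benchmark. Under squared error loss this choice does not affect the bound, since their Proposition 9 gives $V_2=V_3=\cdots=V_\infty$. For other losses they show that $V_M\ge V_\infty$, but do not bound the difference. This leaves open whether a researcher who believes only a few moments can rely on the benchmark.

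We answer this question for convex Lipschitz losses, which include absolute error, check losses, and all norms. For these losses misspecification raises the minimax risk by at most $\sigma^2/(2\lambda)$. Here $\sigma$ is the Lipschitz constant of the loss times the largest directional standard deviation of the maximum likelihood estimator (MLE).

Our first results are upper bounds. In every limit experiment, $V_M-V_\infty$ is a small fraction of $\sigma^2/(2\lambda)$ once $M$ is a large multiple of $1+\sigma^2/\lambda^2$. The bound does not depend on the number of parameters, the number of moment conditions, or whether the conditions identify the target. If the conditions are efficient for the target, the difference is at most a constant times $\sigma^2/(\lambda M)$ once $M\ge(1+\varepsilon)\sigma^2/(2\lambda^2)$.

Our second results show that these orders cannot be improved uniformly over dimensions. When $M$ is small relative to $\sigma^2/\lambda^2$, we construct a norm loss for which $V_M/V_\infty$ is large and the MLE, which ignores the moment conditions, is nearly minimax. For maximum-error loss in the normal means model with trusted scores, we locate a phase transition at $M=\sigma^2/(4\lambda^2)$ and show that the rate $\sigma^2/(\lambda M)$ is attained. For the square of this loss and $\lambda<2$, no fixed $M$ keeps $V_M/V_\infty$ bounded across dimensions.

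The rate $\sigma^2/(\lambda M)$ comes from an inequality that may be useful elsewhere. Talagrand (1996) bounds the Wasserstein distance to the standard normal by $\sqrt{2H}$, where $H$ is the relative entropy. We show that matching $M$ moments bounds the $W_1$ distance by about $H/\sqrt{2M}$ for large $H$, and by a constant times $\sqrt{H/M}$ for small $H$, in every dimension. The closest results we know are those of Fathi (2018) and Chen and Niles-Weed (2020). Fathi bounds transport distances under moment matching by higher-order Stein discrepancies, which he controls under a Poincaré inequality with a factor that grows with dimension. Chen and Niles-Weed study fixed moment-matched distributions as the amount of Gaussian smoothing diverges. Our inequality requires only finite entropy and no smoothing. Its proof builds on the semigroup method of Otto and Villani (2000).

Section 2 describes the setting, Section 3 gives the upper bounds, and Section 4 gives the lower bounds. Appendix A proves the transport inequality, and Appendix B contains the other proofs.

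## 2 The Value of Moment Constraints

In the limit experiment of ALS, the researcher observes
$$
\begin{pmatrix}X\\Y\end{pmatrix}\sim Q_h=N\left(\begin{pmatrix}h\\-\Psi h\end{pmatrix},\begin{pmatrix}I_0^{-1}&-I_0^{-1}\Psi'\\-\Psi I_0^{-1}&\Omega\end{pmatrix}\right),
$$
where $I_0$ and $\Omega$ are nonsingular. The researcher estimates $Kh\in\mathbb R^d$ under loss $\ell(\delta-Kh)$. The statistic $X$ is the analog of the MLE, and $Y$ is the analog of the sample moments.

Write $Q=Q_0$ and $Z=Y+\Psi X$, which is independent of $X$. Equivariant rules take the form $\delta=KX+a(Z)$. By Theorem 3 of ALS, restricting attention to these rules does not change the minimax risk, and their risk does not depend on $h$.

Let $\mathcal P^M$ be the set of distributions $P$ with $\mathrm{KL}(P\|Q)<\infty$ under which all mixed moments of $Y$ of order at most $M$ equal those under $Q$. For $M=\infty$ this requires $Y\sim N(0,\Omega)$. Define
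$$
R_M(\delta)=\sup_{P\in\mathcal P^M}\big\{E_P[\ell(\delta)]-\lambda\,\mathrm{KL}(P\|Q)\big\},\qquad V_M=\inf_{\delta\text{ equivariant}}R_M(\delta).
$$
All our risk bounds concern these quantities. Under the conditions of Theorem 2 of ALS, lower bounds on $V_M$ also apply to the local asymptotic risk of any sequence of estimators.

**Assumption 1.** The loss $\ell:\mathbb R^d\to[0,\infty)$ is convex, tends to infinity as $\|u\|\to\infty$, and is Lipschitz in the Euclidean norm. Moreover, $\sigma=\mathrm{Lip}(\ell)\,\|KI_0^{-1/2}\|_{\mathrm{op}}$ is positive.

Let $\gamma$ denote the standard normal distribution in any dimension. Talagrand's inequality implies
$$
W_1(\mu,\gamma):=\sup_{\mathrm{Lip}(\varphi)\le1}\Big\{\int\varphi\,d\mu-\int\varphi\,d\gamma\Big\}\le\sqrt{2\,\mathrm{KL}(\mu\|\gamma)}.\tag{1}
$$
The minimax risk under correct specification is $V_*=\min_aE_Q[\ell(KX+a)]$, attained at some constant $a_*$. Since $\max_H\{\sigma\sqrt{2H}-\lambda H\}=\sigma^2/(2\lambda)$, applying (1) to the rule $KX+a_*$ gives
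$$
V_*\le V_\infty\le V_M\le V_0\le V_*+\frac{\sigma^2}{2\lambda}.\tag{2}
$$
We therefore measure $V_M-V_\infty$ against $\sigma^2/(2\lambda)$.

**Example: Many Means.** We adapt the two-team example of ALS to $d$ outcomes. Under the model, observations are i.i.d. $N(\theta,I_d)$. Each is collected by a trusted team with probability $1/\omega$, where $\omega\ge1$. The moment function equals $\omega$ times the residual for that team's observations, and zero otherwise. The target is $\theta$, so
$$
I_0=K=-\Psi=I_d,\qquad\Omega=\omega I_d.\tag{3}
$$
The MLE $X$ pools the teams. The GMM estimator $Y=X+Z$ uses only the trusted team and has $\omega$ times the variance. When $\omega=1$, the trusted moments are the scores and $Y=X$. A researcher who wants every estimate to be accurate may use the maximum error $\ell(u)=\|u\|_\infty$, for which $\sigma=1$. △

## 3 Upper Bounds

### 3.1 Minimax Risk

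Our first result covers every limit experiment and places no restriction on the decision rules.

**Theorem 1.** Under Assumption 1, for all $M\ge1$ and $\lambda>0$,
$$
V_M-V_\infty\le\frac{21\,\sigma^2}{\lambda}\sqrt{\frac{1+2\sigma^2/\lambda^2}{M}}.
$$

In particular $V_M\to V_\infty$, so for these losses the bound in Corollary 1 of ALS is the limit of their finite-$M$ bounds. The proof does not use the form of the optimal rule, for which no closed form is known. It instead modifies any distribution that matches $M$ moments so that $Y$ is exactly normal, while leaving estimation almost as hard.

### 3.2 A Transport Inequality and Lipschitz Rules

Equality holds in (1) for a mean shift, which a single moment constraint already excludes. The next result describes what $M$ constraints achieve. We say that $\mu$ *matches $M$ moments* if its mixed moments of order at most $M$ equal those of $\gamma$.

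**Theorem 2.** There is a universal constant $C$ such that, in every dimension, if $\mu$ matches $M\ge1$ moments and $H=\mathrm{KL}(\mu\|\gamma)<\infty$, then
$$
W_1(\mu,\gamma)\le\frac{H+C\sqrt{H\log(2+H)}}{\sqrt{2M}}.
$$

The leading term is linear in $H$. For a 1-Lipschitz loss, a large distortion thus gains at most about $1/\sqrt{2M}$ per unit of entropy, while each unit costs $\lambda$. Once the cost exceeds the gain, only small distortions matter.

To apply this to decision rules, let $U=I_0^{1/2}X$ and let $W$ be a standardized version of $Z$ on its support, so that $(U,W)\sim\gamma$ under $Q$. Call an equivariant rule *$s$-Lipschitz* if $\ell(\delta)$ is an $s$-Lipschitz function of $(U,W)$. The MLE is $\sigma$-Lipschitz. Linear and soft-thresholding rules are $s$-Lipschitz for some finite $s$.

**Corollary 1.** Under Assumption 1, for each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that:

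(a) If $\delta$ is $s$-Lipschitz with $s>0$ and $M\ge(1+\varepsilon)s^2/(2\lambda^2)$, then
$$
R_M(\delta)-R_\infty(\delta)\le \frac{C_\varepsilon s^2}{\lambda M}.
$$

(b) If $KX$ is almost surely a linear function of $Y$ and $M\ge(1+\varepsilon)\sigma^2/(2\lambda^2)$, then
$$
V_M-V_\infty\le \frac{C_\varepsilon\sigma^2}{\lambda M}.
$$

The hypothesis on $KX$ in part (b) says that the moment conditions are efficient for the target.

## 4 Lower Bounds

All our lower bounds use design (3). For Lipschitz losses we take $\sigma=1$. Other values follow by multiplying $\ell$ and $\lambda$ by a common constant.

### 4.1 Too Few Moments

When $\lambda^2M$ is small, almost all of the range in (2) can lie between $V_\infty$ and $V_M$.

**Theorem 3.** Fix $\omega\ge1$. There are $x_0>0$ and $C$, depending only on $\omega$, with the following property. Let $M\ge2$, suppose $x=\lambda^2M\le x_0$, and set $d=\lceil\lambda^{-2}x^{-1/2}\rceil$. Then there is a norm $\ell$ on $\mathbb R^d$ with $\sigma=1$ for which the risks in design (3), multiplied by $2\lambda$, are within $C\sqrt{x\log(1/x)}$ of these values:

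| Constraints | Minimax risk | Risk of the MLE | Risk of GMM |
|---|---|---|---|
| $M$ moments | $1$ | $1$ | $\omega$ |
| All moments | $0$ | $1-1/\omega$ | $0$ |

The choice of $M$ therefore affects the choice of estimator. Take $\omega>1$ and $x$ small. With $M$ moments the MLE is nearly minimax, and GMM has about $\omega$ times its risk. With all moments, the risk of GMM is a negligible fraction of that of the MLE.

Theorems 1 and 3 together determine the order of the number of moments needed.

**Corollary 2.** Fix $\varepsilon\in(0,1)$. Let $M_\varepsilon(t)$ be the least $M$ such that $V_M-V_\infty\le\varepsilon\sigma^2/(2\lambda)$ in every problem that satisfies Assumption 1 and has $\sigma/\lambda=t$. There are positive constants $c_\varepsilon,C_\varepsilon$ such that, for all sufficiently large $t$,
$$
c_\varepsilon t^2\le M_\varepsilon(t)\le C_\varepsilon t^2.
$$

### 4.2 A Phase Transition for the Maximum Error

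The norm in Theorem 3 is constructed for the purpose. The same scale arises for the maximum error, where we can find the exact constant. Define
$$
\Delta(M,\lambda)=\sup_{d\ge1}\,(V_M-V_\infty)\quad\text{in design (3) with }\omega=1\text{ and }\ell=\|\cdot\|_\infty.
$$

**Theorem 4.** Fix $\varepsilon\in(0,1)$.

(a) There is $c_\varepsilon>0$ such that, for all sufficiently small $\lambda$ and all $M\le(1-\varepsilon)/(4\lambda^2)$,
$$
\frac{c_\varepsilon}{\lambda}\le\Delta(M,\lambda)\le\frac1{2\lambda}.
$$

(b) As $\lambda\to0$, $\lambda\,\Delta(M,\lambda)\to0$ uniformly over $M\ge(1+\varepsilon)/(4\lambda^2)$.

(c) There is a universal $c>0$ such that, for all $\lambda>0$ and all $M\ge(1+\varepsilon)/(2\lambda^2)$,
$$
\frac{c}{\lambda M}\le\Delta(M,\lambda)\le\frac{C_\varepsilon}{\lambda M}.
$$

For small $\lambda$, raising $M$ from just below $1/(4\lambda^2)$ to just above $1/(2\lambda^2)$ thus reduces the gap from order $1/\lambda$ to order $\lambda$.

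**Example: Many Means, Continued.** The distributions behind part (a) have independent coordinates, and $d$ is exponential in $M$. Each coordinate has a very small probability of an error slightly above $2\sqrt M$. A small change to the center of its distribution restores the first $M$ moments. With probability bounded away from zero, some coordinate then has an error well above the usual maximum. Raising that error by one unit costs about $2\sqrt M$ units of entropy, which is worthwhile when $2\lambda\sqrt M<1$. The construction does not rely on the equality $Y=X$: for given $(M,\lambda)$, the lower bounds persist for $\omega>1$ close enough to one. △

### 4.3 Losses with Quadratic Growth

One might expect the squared error result of ALS to extend, at least up to a constant factor, to other squared norms. It does not.

**Proposition 1.** Consider design (3) with $\omega=1$ and $\ell=\|\cdot\|_\infty^2$. For every finite $M\ge2$ and every $\lambda\in(0,2)$, the risk $V_M$ is finite for each $d$, but $\sup_dV_M/V_\infty=\infty$.

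We leave two questions open. First, the threshold constant $1/2$ in Corollary 1 cannot be lowered below $1/4$, by Theorem 4(a), but we do not determine its best value. Second, for fixed $\sigma/\lambda$ and possibly inefficient moment conditions, our results place the worst-case rate for $V_M-V_\infty$ between $M^{-1}$ and $M^{-1/2}$.

## A Transport under Moment Constraints

Unmarked integrals and the norm $\|\cdot\|_2$ are with respect to $\gamma$. Constants $c,C$ may change between lines. In this appendix $m=\lfloor M/2\rfloor$ and $n=m+1$, so $2n>M$.

### A.1 Preliminaries

Let $T_tu(y)=E[u(e^{-t}y+\sqrt{1-e^{-2t}}\,\zeta)]$, with $\zeta\sim\gamma$, be the Ornstein-Uhlenbeck semigroup. We use the following standard facts (Bakry, Gentil, and Ledoux, 2014).

The operator $T_t$ is self-adjoint and multiplies the degree-$i$ Hermite component $g_i$ of $g$ by $e^{-it}$. Moreover $\int\|\nabla g\|^2=\sum_i i\|g_i\|_2^2$. Hence, if $\pi$ is the projection of $g$ on polynomials of degree at most $m$,
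$$
\int\|\nabla g\|^2\ge n\|g-\pi\|_2^2.\tag{4}
$$
For $u\ge0$ with $\int u\log_+u<\infty$ and Lipschitz $\varphi$,
$$
\int(u-T_tu)\varphi=\int_0^t\!\int\nabla T_su\cdot\nabla\varphi\;ds.\tag{5}
$$
If $\Phi''(x)=1_E(x)/x$ for an interval $E$, then
$$
\int\Phi(u)-\int\Phi(T_tu)=\int_0^t\!\int_{\{T_su\in E\}}\frac{\|\nabla T_su\|^2}{T_su}\;ds.\tag{6}
$$
For $E=(0,\infty)$, the inner integral in (6) is the Fisher information $\mathcal I(T_su)$.

Call $u\ge0$ *dominated* if $\int u\pi^2\le\int\pi^2$ for all polynomials $\pi$ of degree at most $m$. A density that matches $M$ moments is dominated, as is any smaller nonnegative function. Since $T_t(\pi^2)$ is an average of squares of such polynomials, $T_t$ preserves domination.

Part (a) of the next lemma is similar in spirit to the link between dual distance and Dirichlet eigenvalues in coding theory (Friedman and Tillich, 2005; Navon and Samorodnitsky, 2009).

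**Lemma 1.**

(a) If $u$ is dominated, $\tau>1$, and a Lipschitz function $g$ vanishes on $\{u\le\tau\}$, then $\int\|\nabla g\|^2\ge n(1-1/\tau)\|g\|_2^2$.

(b) If $f$ is a dominated probability density, then $\mathcal I(f)\ge M\|\sqrt f-1\|_2^2$.

**Proof of Lemma 1.** For (a), let $\pi$ be the projection of $g$. Then
$$
\|\pi\|_2^2=\int g\pi\le\|g\|_2\Big(\int_{\{u>\tau\}}\pi^2\Big)^{1/2}\le\tau^{-1/2}\|g\|_2\|\pi\|_2.
$$
Thus $\|\pi\|_2^2\le\|g\|_2^2/\tau$, and (4) gives the claim.

For (b), assume $\mathcal I(f)<\infty$ and let $\pi$ be the projection of $g=\sqrt f-1$. Applying domination to $1+c\pi$, for small $c$ of both signs, shows that $\int(f-1)\pi=0$. Since $f-1=2g+g^2$ and $g^2\le1+f$,
$$
\|\pi\|_2^2=-\tfrac12\int g^2\pi\le\tfrac12\|g\|_2\Big(\int(1+f)\pi^2\Big)^{1/2}\le2^{-1/2}\|g\|_2\|\pi\|_2.
$$
By (4), $\mathcal I(f)=4\int\|\nabla g\|^2\ge2n\|g\|_2^2$. ∎

### A.2 Proof of Theorem 2

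Let $f=d\mu/d\gamma$. We cut $f$ into layers and smooth each layer for a time proportional to the logarithm of its height.

*Step 1: Decomposition.* For $j\ge1$ define
$$
u_j=\min(f,e^{j+1})-\min(f,e^j),\qquad w_j=\int u_j,\qquad t_j=j/n,
$$
omitting layers with $w_j=0$. Each $u_j$ is dominated, and $\sum_jw_j\le1$. Pointwise,
$$
\sum_jju_j\le1_{\{f>e\}}\int_e^f\log x\,dx\le f\log f-f+1,
$$
so $\sum_jjw_j\le H$.

Let $\varphi$ be 1-Lipschitz, let $\pi$ be its projection on polynomials of degree at most $m$, and put $r=\varphi-\pi$. By (4), $\|r\|_2\le n^{-1/2}$. Moment matching gives $\int(f-1)\varphi=\int(f-1)r=A_0+A_1+A_2+A_3$, where
$$
A_0=\int(\min(f,e)-1)\,r,\qquad A_1=\sum_j\int u_j\,T_{t_j}r,
$$
$$
A_2=-\sum_j\int u_j(\pi-T_{t_j}\pi),\qquad A_3=\sum_j\int u_j(\varphi-T_{t_j}\varphi).
$$

*Step 2: The first three terms.* We have $(\min(x,e)-1)^2\le2e(x\log x-x+1)$ for $x\ge0$, so $|A_0|\le\sqrt{2eH/n}$.

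Next, $\|u_j\|_2^2\le e^{j+1}w_j$ and $\|T_{t_j}r\|_2\le e^{-j}n^{-1/2}$. Hence
$$
|A_1|\le n^{-1/2}\sum_j\sqrt{w_je^{1-j}}\le\sqrt{2H/n}.
$$

For $A_2$, consider the Littlewood-Paley-type square function $S=\int_0^\infty(\partial_sT_s\pi)^2\,ds$. It satisfies $|\pi-T_t\pi|\le\sqrt{tS}$. By domination and the Hermite expansion,
$$
\int fS\le\int S=\tfrac12\int\|\nabla\pi\|^2\le\tfrac12.
$$
Since $\sum_ju_j\le f$, the Cauchy-Schwarz inequality gives
$$
|A_2|\le\Big(\sum_jt_jw_j\Big)^{1/2}\Big(\int fS\Big)^{1/2}\le\sqrt{H/(2n)}.
$$

*Step 3: Large values in $A_3$.* By (5), the $j$th term of $A_3$ is at most $\int_0^{t_j}\int\|\nabla v_s\|\,ds$ in absolute value, where $v_s=T_su_j$. Put $\theta=1/(2+H)$ and $\tau=\theta^{-2}\ge4$. We split the inner integral at $v_s=\tau^2$.

Let $g=(\sqrt{v_s}-\sqrt\tau)_+$, which is Lipschitz for $s>0$, and set
$$
J_s=\int_{\{v_s>\tau\}}\frac{\|\nabla v_s\|^2}{v_s}=4\int\|\nabla g\|^2.
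$$
On $\{v_s>\tau^2\}$ we have $g\ge(1-\theta)\sqrt{v_s}$. Since $v_s$ is dominated, Lemma 1(a) gives
$$
\int_{\{v_s>\tau^2\}}v_s\le(1-\theta)^{-2}\|g\|_2^2\le(1-\theta)^{-3}\frac{J_s}{4n}.
$$
Because $\theta\le1/2$, we have $(1-\theta)^{-3/2}\le1+4\theta$. By Cauchy-Schwarz,
$$
\int_{\{v_s>\tau^2\}}\|\nabla v_s\|\le(1+4\theta)\frac{J_s}{2\sqrt n}.
$$
Apply (6) with $\Phi(x)=\int_0^x\log_+(y/\tau)\,dy$. Since $0\le\Phi(x)\le jx$ on $[0,e^{j+1}]$, we obtain $\int_0^{t_j}J_s\,ds\le jw_j$. Summing over $j$, the large values contribute at most
$$
\frac{(1+4\theta)H}{2\sqrt n}\le\frac{H+2\sqrt H}{2\sqrt n}.
$$

*Step 4: Small values in $A_3$.* Apply (6) with the convex, nonpositive function $\Phi(x)=\int_0^x\min\{\log(y/\tau^2),0\}\,dy$. By Jensen's inequality,
$$
\int_0^{t_j}\!\int_{\{v_s\le\tau^2\}}\frac{\|\nabla v_s\|^2}{v_s}\,ds\le-\Phi(w_j)=w_j\log\frac{e\tau^2}{w_j}.
$$
By two applications of Cauchy-Schwarz, the small values contribute at most
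$$
\sum_j(t_jw_j)^{1/2}\Big(w_j\log\frac{e\tau^2}{w_j}\Big)^{1/2}\le\sqrt{\frac Hn}\,\Big(\sum_jw_j\log\frac{e\tau^2}{w_j}\Big)^{1/2}.
$$
Adding an atom at zero makes $(w_j)$ a distribution on the nonnegative integers with mean at most $H$. The geometric distribution maximizes entropy for a given mean, so $\sum_jw_j\log(1/w_j)\le1+\log(1+H)$. The last display is therefore at most $C\sqrt{H\log(2+H)/n}$.

Adding the bounds and using $2\sqrt n\ge\sqrt{2M}$ proves the theorem. ∎

## B Proofs

We repeatedly use the chain rule for KL divergence and the variational formula
$$
\log E_Q[e^g]=\sup_P\{E_P[g]-\mathrm{KL}(P\|Q)\}.\tag{7}
$$

### B.1 Proofs for Results in Section 3

We work in the coordinates $\zeta=(U,W)$, so that $Q=\gamma$. The standardized moments are $G=\Omega^{-1/2}Y=A\zeta$, where $AA'=I$. The loss of an equivariant rule is
$$
L_a(u,w)=\ell\big(KI_0^{-1/2}u+a(w)\big).
$$

**Proof of Theorem 1.** Dividing $\ell$ and $\lambda$ by $\sigma$, we may take $\sigma=1$. Then $L_a$ is 1-Lipschitz in $u$. For $P$ with finite divergence, define
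$$
\rho(P)=\inf_aE_P[L_a].
$$
It suffices to take the infimum over bounded $a$. Indeed, replacing $a$ by $a1_{\{\|a\|\le N\}}$ raises the expectation by at most $E_P[L_0;\|a\|>N]$, which tends to zero.

Let $\mathcal C\supseteq\mathcal P^M$ be the set of $P$ with finite divergence under which $G$ has a dominated density.

*Step 1: A minimax inequality.* We claim that
$$
V_M\le\sup_{P\in\mathcal C}\{\rho(P)-\lambda\,\mathrm{KL}(P\|Q)\}.\tag{8}
$$
Let $c$ exceed the right side. For bounded $a$, put $\Gamma(a,P)=E_P[L_a]-\lambda\,\mathrm{KL}(P\|Q)$. This equals a constant minus $\lambda\,\mathrm{KL}(P\|Q_a)$, where $dQ_a\propto e^{L_a/\lambda}dQ$. Its superlevel sets are therefore weakly compact sets of densities in $L^1(Q)$. Domination is a convex condition and is closed by Fatou's lemma, so the sets $\{P\in\mathcal C:\Gamma(a,P)\ge c\}$ are weakly compact.

The intersection of these sets over $a$ is empty. Hence there are finitely many $a_i$ with $\min_i\Gamma(a_i,P)<c$ for all $P\in\mathcal C$. Since $\Gamma$ is concave in $P$, a separating hyperplane gives probability weights $\alpha_i$ with $\sum_i\alpha_i\Gamma(a_i,P)\le c$ on $\mathcal C$. By convexity of $\ell$, the rule with adjustment $\sum_i\alpha_ia_i$ has risk at most $c$. This proves (8).

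By (1), $\rho(P)\le V_*+\sqrt{2\,\mathrm{KL}(P\|Q)}$. Any $P$ with divergence above $H:=2/\lambda^2$ thus contributes less than $V_*\le V_\infty$ to (8). We therefore fix $P\in\mathcal C$ with density $F$ and divergence at most $H$.

*Step 2: Smoothing.* For $t>0$, let $\tilde P$ have density $\tilde F=T_tF$, and put
$$
D=\mathrm{KL}(P\|Q)-\mathrm{KL}(\tilde P\|Q)=\int_0^t\mathcal I(T_sF)\,ds.
$$
Let $P^\circ$ result from applying $T_t$ only in the $u$ coordinates. Its divergence lies between those of $\tilde P$ and $P$. By (5), (6), and Cauchy-Schwarz,
$$
E_P[L_a]\le E_{P^\circ}[L_a]+\sqrt{tD}.
$$
Smoothing the $w$ coordinates only garbles the researcher's information: by Jensen's inequality, $E_{\tilde P}[L_a]\ge E_{P^\circ}[L_{T_ta}]$. Consequently
$$
\rho(P)\le\rho(\tilde P)+\sqrt{tD}.\tag{9}
$$

Let $f_s$ be the density of $G$ under $T_sF$. Since $AA'=I$, we have $f_s=T_sf_0$, which is dominated. Marginalization reduces Fisher information, so $\mathcal I(f_s)\le\mathcal I(T_sF)$. The Hellinger distance $\|\sqrt{f_s}-1\|_2$ is nonincreasing in $s$. Writing $f=f_t$ and $\eta=\|\sqrt f-1\|_2$, Lemma 1(b) gives
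$$
\eta^2\le\frac{D}{Mt}.\tag{10}
$$

*Step 3: Restoring the marginal.* Put $\theta=(1-1/f(G))_+$ and $r=(1-f(G))_+$, and let $P'$ have density $(1-\theta)\tilde F+r$. Under $P'$ the density of $G$ is $\min(f,1)+(1-f)_+=1$. Given $G$, the distribution $P'$ is a mixture of $\tilde P(\cdot|G)$, with weight $\min(f,1)$, and $Q(\cdot|G)$. Convexity and the chain rule give $\mathrm{KL}(P'\|Q)\le\mathrm{KL}(\tilde P\|Q)$. In particular, $P'\in\mathcal P^\infty$. Also,
$$
E_{\tilde P}[\theta^2]=\int\frac{(f-1)_+^2}{f}\le4\eta^2,\qquad E_Q[r^2]\le4\eta^2.
$$
We now show that
$$
\rho(\tilde P)\le\rho(P')+21\,\eta\sqrt{1+H}.\tag{11}
$$

For a bounded adjustment $a$, write $L_a=V_*+\bar L(W)+\xi$, where $\bar L\ge0$ and $E_Q[\xi|W]=0$. Since $\xi$ is 1-Lipschitz in $u$, we have $E_Q[e^{c\xi}]\le e^{c^2/2}$ for all $c$. It follows that $E_Q[\xi^2]\le1$ and $E_Q[e^{\xi^2/4}]\le\sqrt2$. By (7), $E_{\tilde P}[\xi^2]\le4H+2$.

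Let $J(w)=\mathrm{KL}(P'_{U|W=w}\|\gamma)$, so $E_{P'}[J]\le H$. By (1), $|E_{P'}[\xi|W]|\le\sqrt{2J}$ for every $a$. We modify $a$ twice.

First, replace $a(w)$ by $a_*$ wherever $\bar L(w)>2\sqrt{2J(w)}$. This does not raise $E_{P'}[L_a]$.

Second, replace $a(w)$ by $a_*$ on the set $B$ where the density of $W$ under $\tilde P$ exceeds twice its density under $P'$. On $B$ we have $E_{\tilde P}[\theta|W]>1/2$, so $\tilde P(B)\le16\eta^2$ and $P'(B)\le8\eta^2$. This change raises $E_{P'}[L_a]$ by at most
$$
E_{P'}\big[2\sqrt{2J}\,1_B\big]\le8\eta\sqrt H.
$$

For the modified rule, $\bar L=0$ on $B$ and $\bar L^2\le8J$ elsewhere. Thus $E_{\tilde P}[\bar L^2]\le16H$, and
$$
E_{\tilde P}[L_a]-E_{P'}[L_a]=E_{\tilde P}[\theta(\bar L+\xi)]-E_Q[r(\bar L+\xi)]\le2\eta\big(4\sqrt H+\sqrt{4H+2}\big)+2\eta.
$$
The total increase is at most $\eta(20\sqrt H+5)\le21\eta\sqrt{1+H}$, which proves (11).

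*Step 4: Conclusion.* Since $P'\in\mathcal P^\infty$, we have $\rho(P')-\lambda\,\mathrm{KL}(P'\|Q)\le V_\infty$. Take $t=21\sqrt{(1+H)/M}$. Then (9)–(11) give
$$
\rho(P)-\lambda\,\mathrm{KL}(P\|Q)\le V_\infty+2\sqrt{tD}-\lambda D\le V_\infty+t/\lambda.
$$
The theorem follows from (8). ∎

**Proof of Corollary 1.** For (a), let $L$ be the loss of $\delta$ as a function of $\zeta$. The function
$$
\varphi(g)=\lambda\log E_Q\big[\exp\{L(A'g+(I-A'A)\zeta)/\lambda\}\big]
$$
is $s$-Lipschitz. Applying (7) conditionally on $G$ gives $R_\infty(\delta)=\int\varphi\,d\gamma$ and
$$
R_M(\delta)\le\sup_\mu\Big\{\int\varphi\,d\mu-\lambda\,\mathrm{KL}(\mu\|\gamma)\Big\},
$$
where $\mu$ matches $M$ moments. Put $\alpha=s/(\lambda\sqrt{2M})\le(1+\varepsilon)^{-1/2}$. By Theorem 2,
$$
R_M(\delta)-R_\infty(\delta)\le\lambda\sup_{H\ge0}\big\{C\alpha\sqrt{H\log(2+H)}-(1-\alpha)H\big\}.
$$
The expression in braces is negative once $H$ exceeds a constant depending only on $\varepsilon$. Below that constant the logarithm is bounded. Maximizing the resulting quadratic in $\sqrt H$ bounds the right side by $C_\varepsilon\lambda\alpha^2$, as required.

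For (b), apply (a) to the $\sigma$-Lipschitz rule $\delta=KX+a_*$. Its loss depends only on $Y$, so $R_\infty(\delta)=V_*\le V_\infty$. ∎

### B.2 Proofs for Results in Section 4

Consider design (3) with an even convex loss, and let $\mu$ be a symmetric distribution that matches $M$ moments. Draw $X\sim\mu$, and draw $Z$ independently from its distribution under $Q$. Then $Y=X+Z$ has the required moments, and the divergence from $Q$ is $\mathrm{KL}(\mu\|\gamma)$. By symmetry and convexity, no adjustment $a(Z)$ lowers the expected loss. Using GMM to bound $V_\infty$, we obtain
$$
V_M\ge E_\mu[\ell]-\lambda\,\mathrm{KL}(\mu\|\gamma),\qquad V_\infty\le R_\infty(Y)=E_Q[\ell(\sqrt\omega X)].\tag{12}
$$
For $\omega=1$, taking $\mu=\gamma$ shows that $V_\infty=E_\gamma[\ell]$.

We construct $\mu$ in two ways: by smoothing a quadrature rule, and by adding a polynomial correction on an interval. Diakonikolas, Kane, and Stewart (2017) use both devices in one dimension to match Gaussian moments.

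**Proof of Theorem 3.** Tchakaloff's theorem states that, for any probability distribution and any $N$-dimensional space of integrable functions containing the constants, some distribution with at most $N$ atoms has the same integrals on that space (Bayer and Teichmann, 2006). Apply it to $\gamma$ and the span of $\|\cdot\|$ and the polynomials of degree at most $M$. We obtain a random vector $z$ with $N\le\binom{d+M}{M}+1$ values $z_i$ that matches $M$ moments and satisfies $E\|z\|=E_Q\|X\|\ge\sqrt{d-1}$.

Define
$$
\ell(u)=\max_{i:z_i\ne0}\frac{|z_i'u|}{\|z_i\|}.
$$
Since $E[zz']=I_d$, this is a norm, and its Lipschitz constant is one. Since $d/M\le x^{-3/2}+1$, we have $\log(2N)\le CM\log(1/x)$. Therefore
$$
E_\gamma[\ell]\le\sqrt{2\log(2N)}\le\frac{C\sqrt{x\log(1/x)}}{\lambda}.\tag{13}
$$

For $c\in\{1,\sqrt\omega\}$, put $\eta=c^2/(\lambda^2d)\le\omega\sqrt x$. Let $\mu_c$ be the distribution of $\pm\sqrt\eta\,z+\sqrt{1-\eta}\,\zeta$, where the fair sign, $z$, and $\zeta\sim\gamma$ are independent. It is symmetric and matches $M$ moments. Convexity of KL divergence and $E\|z\|^2=d$ give
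$$
\mathrm{KL}(\mu_c\|\gamma)\le-\frac d2\log(1-\eta)=\frac{c^2}{2\lambda^2}\big(1+O(\sqrt x)\big).
$$
By Jensen's inequality,
$$
E_{\mu_c}[\ell]\ge\sqrt\eta\,E\|z\|\ge\frac c\lambda\big(1-O(\sqrt x)\big).
$$

Using $\mu_1$ in (12), and (1) for the upper bound,
$$
\frac{1-O(\sqrt x)}{2\lambda}\le V_M\le R_M(X)\le E_\gamma[\ell]+\frac1{2\lambda}.
$$
Next, give $Y/\sqrt\omega$ the distribution $\mu_{\sqrt\omega}$ and keep the conditional distribution of $X$ given $Y$. Together with (1), this yields
$$
\frac{\omega-O(\sqrt x)}{2\lambda}\le R_M(Y)\le\sqrt\omega\,E_\gamma[\ell]+\frac\omega{2\lambda}.
$$
Finally, $X|Y\sim N(Y/\omega,(1-1/\omega)I_d)$ under $Q$. Shifting this conditional mean by $(1-1/\omega)z_i/(\lambda\|z_i\|)$ gives the lower bound in
$$
\frac{1-1/\omega}{2\lambda}\le R_\infty(X)\le E_\gamma[\ell]+\frac{1-1/\omega}{2\lambda},
$$
and applying (1) conditionally gives the upper bound. With (13) and $0\le V_\infty\le R_\infty(Y)=\sqrt\omega E_\gamma[\ell]$, these bounds establish all six entries. ∎

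**Proof of Corollary 2.** The upper bound follows from Theorem 1. For the lower bound, take $\omega=1$, $\lambda=1/t$, and $M=\lfloor c_\varepsilon t^2\rfloor$ in Theorem 3, with $c_\varepsilon$ small enough that $2\lambda(V_M-V_\infty)>\varepsilon$. Since $V_M$ is nonincreasing in $M$, smaller values of $M$ also fail. ∎

The remaining proofs use the Hermite polynomials $h_j$, orthonormal under $\gamma$ on $\mathbb R$. They satisfy $yh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ and Mehler's formula
$$
\sum_{j\ge0}r^jh_j(y)^2=(1-r^2)^{-1/2}\exp\Big(\frac{ry^2}{1+r}\Big),\qquad0<r<1.
$$
Write $p_b=\gamma(|y|>b)$.

**Lemma 2.** Let $\varepsilon>0$, $r\in(0,1)$, and $b\ge2\sqrt{(1+\varepsilon)(M+1)}$. Put
$$
\beta=\frac{9(1+1/\varepsilon)}{r^M\sqrt{1-r^2}}\exp\Big(-\frac{1-r}{1+r}\cdot\frac{b^2}2\Big).
$$
There is an even function $g$, orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $M$, such that
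$$
g=1\text{ on }\{|y|>b\},\qquad|g|\le\beta\text{ on }[-b,b],\qquad\int_{[-b,b]}g^2\le\beta p_b.
$$
If $b=2\sqrt{(1+\varepsilon)(M+1)}$, we can choose $r$ so that $\beta\le e^{-cM}$ for all large $M$, where $c>0$ depends only on $\varepsilon$.

**Proof of Lemma 2.** Let $\pi$ have degree at most $M$, and write $\|\pi\|_b^2=\int_{[-b,b]}\pi^2$. The recurrence gives $\|y\pi\|_2^2\le4(M+1)\|\pi\|_2^2$. By Markov's inequality, $\|\pi\|_2^2\le(1+1/\varepsilon)\|\pi\|_b^2$.

Let $\Lambda=\beta e^{b^2/2}/9$. By Cauchy-Schwarz and Mehler's formula,
$$
|\pi(y)|\le\sqrt\Lambda\,\|\pi\|_b\,e^{(y^2-b^2)_+/4}.
$$
The bounds $b/(1+b^2)\le e^{b^2/2}\int_b^\infty e^{-y^2/2}dy\le1/b$ imply $\int_{\{|y|>b\}}e^{(y^2-b^2)/4}\le3p_b$. The linear functional $\pi\mapsto\int_{\{|y|>b\}}\pi$ therefore has norm at most $3p_b\sqrt\Lambda$ with respect to $\|\cdot\|_b$.

Let $k$ be the polynomial that represents this functional in the corresponding inner product. It is even by uniqueness. It satisfies $\|k\|_b^2\le9p_b^2\Lambda$, and $|k|\le3p_b\Lambda$ on $[-b,b]$. Since $p_b\le e^{-b^2/2}$, the function $g=1_{\{|y|>b\}}-k1_{[-b,b]}$ has the required properties.

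For the last claim,
$$
M^{-1}\log\beta\to\log(1/r)-2(1+\varepsilon)\frac{1-r}{1+r},
$$
which is negative for $r$ close to one. ∎

For $0<\alpha\le1/(2\beta)$, let $\mu_\alpha$ have density $1+\alpha g\ge1/2$ with respect to $\gamma$. The product $\mu_\alpha^{\otimes d}$ is symmetric and matches $M$ moments. Using $x\log x-x+1\le(x-1)^2$, first on $[-b,b]$ and then on all of $\mathbb R$, gives
$$
\mathrm{KL}(\mu_\alpha\|\gamma)\le p_b(1+\alpha)\log(1+\alpha),\qquad\mathrm{KL}(\mu_\alpha\|\gamma)\le(1+\beta)\alpha^2p_b.\tag{14}
$$

**Lemma 3.** Let $\omega=1$ and $\ell=\|\cdot\|_\infty^j$ with $j\in\{1,2\}$. Fix $\nu\in(0,1)$ and $\eta>0$. Consider a sequence of instances of Lemma 2 with $b\to\infty$ and $\beta e^{(1-\nu^2)b^2/2}\le1/2$. For suitable dimensions $d$, we have $V_\infty=(\nu^j+o(1))b^j$ and, for every $\lambda$,
$$
V_M-V_\infty\ge(1-e^{-\eta})(1-\nu^j)b^j-\tfrac12\lambda\eta(1-\nu^2)b^2-o(b^j).
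$$
The remainder terms do not depend on $\lambda$.

**Proof of Lemma 3.** Take $1+\alpha=e^{(1-\nu^2)b^2/2}$, $q=(1+\alpha)p_b$, and $d=\lfloor\eta/q\rfloor$. Then $2\log d=(\nu^2+o(1))b^2$. The standard asymptotics of Gaussian maxima give the expression for $V_\infty$.

Since $\mu_\alpha\ge\gamma/2$, under $\mu_\alpha^{\otimes d}$ the maximum error is at least $(\nu-o(1))b$ with probability tending to one. It exceeds $b$ with probability $1-(1-q)^d\to1-e^{-\eta}$. By (14), the divergence of the product is at most $\eta(1-\nu^2)b^2/2$. Now apply (12). ∎

**Proof of Theorem 4.**

*Part (a).* The upper bound is (2). For the lower bound, monotonicity allows us to take $M=\lfloor(1-\varepsilon)/(4\lambda^2)\rfloor$. Let $b=2\sqrt{(1+\varepsilon)(M+1)}$, so that $\lambda b\to\sqrt{1-\varepsilon^2}<1$ as $\lambda\to0$.

Since $\beta\le e^{-cM}$, Lemma 3 applies with $j=1$ and a fixed $\nu$ close to one. It gives
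$$
\Delta(M,\lambda)\ge(1-\nu)\,b\,\big(1-e^{-\eta}-\eta\lambda b\big)-o(b).
$$
For a small fixed $\eta$, the right side is at least $c_\varepsilon/\lambda$.

*Part (b).* Let $a=\sqrt{2\log d}$ and take $\lambda\le1$. We use the standard bound $V_\infty=E_Q\|X\|_\infty\ge a-C$, with $C$ universal. If $a\ge1/\lambda$, then (7) and Jensen's inequality give
$$
V_M\le\lambda\log E_Q\big[e^{\|X\|_\infty/\lambda}\big]\le a^{-1}\log E_Q\big[e^{a\|X\|_\infty}\big]\le a^{-1}\log\big(2de^{a^2/2}\big)\le a+1.
$$
In this case the gap is bounded by a constant.

Suppose instead that $a<1/\lambda$. Fix $\eta>0$ with $(1+\eta)^2<1+\varepsilon$, and let $n$ be the least even integer with $y_n:=2\sqrt n\ge a+\eta/\lambda$. For small $\lambda$,
$$
\frac{\eta^2}{4\lambda^2}\le n\le M,\qquad y_n\le a+\frac\eta\lambda+3,\qquad e^{-2n}\le\frac1d.
$$

We use three classical facts:

- The zeros of $h_n$ are symmetric and lie in $(-y_n,y_n)$.
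- $|h_n(y)|\le e^{y^2/4}$ for all $y$ (Indritz, 1961).
- $h_n(y_n)=e^{n+O(\log n)}$ (Szegő, 1975, Theorem 8.22.9).

Put $\pi=e^{-n}h_n$. Since $n$ is even, the first two facts give $\pi\ge-1$ everywhere. Factoring over pairs of zeros gives $\pi(y)\ge(|y|/y_n)^n\pi(y_n)$ for $|y|\ge y_n$. Let $y_*=(1+\eta)y_n$. By the third fact, for all sufficiently small $\lambda$, uniformly in $d$,
$$
\pi(y)\ge|y|/\lambda\ge1\qquad\text{whenever }|y|>y_*.
$$

Let $\tilde\pi=\pi1_{[-y_*,y_*]}$. Then $\|X\|_\infty\le y_*+\lambda\sum_i(\pi-\tilde\pi)(X_i)$. Every $P\in\mathcal P^M$ has $E_P[\pi(X_i)]=0$, so (7) gives
$$
V_M\le y_*+\lambda d\log\int e^{-\tilde\pi}.
$$
We have $e^{-x}\le1-x+x^2$ for $x\ge-1$, and $-\int\tilde\pi=\int(\pi-\tilde\pi)\le\int(\pi-\tilde\pi)^2$. Hence
$$
\int e^{-\tilde\pi}\le1+\|\pi\|_2^2\le1+1/d.
$$
It follows that $V_M\le y_*+\lambda$, and so $V_M-V_\infty\le3\eta/\lambda+C$. Since $\eta$ can be arbitrarily small, the claim follows.

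*Part (c).* The upper bound is Corollary 1(b). For the lower bound, monotonicity allows us to assume that $M$ exceeds a universal constant. Apply Lemma 2 with slack parameter $1$ and $b^2=8(M+1)$, so that $\beta\le e^{-cM}$. Let $d=\lfloor1/p_b\rfloor$ and $\alpha\in(0,1]$. By (14), $\mathrm{KL}(\mu_\alpha^{\otimes d}\|\gamma)\le2\alpha^2$.

Let $S_\alpha(y)=\mu_\alpha(|x|>y)$, with $\mu_0=\gamma$, and let $\phi(q)=1-(1-q)^d$. The expected maximum error is $\int_0^\infty\phi(S_\alpha(y))\,dy$. We compare this integrand with its value at $\alpha=0$.

For $y<b$, we have $S_\alpha\ge(1-\alpha\beta)S_0$. Since $\phi$ is concave and $\phi(0)=0$, the integrand falls by at most $\alpha\beta$.

For $y\ge b$, we have $S_\alpha=(1+\alpha)S_0$, so the integrand rises. On $[b,b+1/b]$ it rises by at least $c\alpha$, because $S_0\ge cp_b$ there and $\phi'\ge c/p_b$ on $[0,2p_b]$.

Since $\beta b^2\to0$, (12) yields
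$$
V_M-V_\infty\ge\frac{c_0\alpha}{b}-2\lambda\alpha^2
$$
for a universal $c_0\in(0,1]$. As $\lambda b\ge1$, we may take $\alpha=c_0/(4\lambda b)$. The right side is then $c_0^2/(8\lambda b^2)\ge c/(\lambda M)$. ∎

**Proof of Proposition 1.** The second-moment constraint gives $V_M\le d$. Fix $\eta>0$ such that $c_0=1-e^{-\eta}-\lambda\eta/2>0$, which is possible because $\lambda<2$.

Given $\nu\in(0,1)$, apply Lemma 2 with $\varepsilon=1$ and a fixed $r$ satisfying $r/(1+r)<\nu^2/2$. Let $b\to\infty$ with $M$ fixed. Then $\beta e^{(1-\nu^2)b^2/2}\to0$, so Lemma 3 with $j=2$ gives
$$
\sup_d\frac{V_M}{V_\infty}\ge1+c_0\,\frac{1-\nu^2}{\nu^2}.
$$
Letting $\nu\to0$ completes the proof. ∎
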